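# Smooth preconditioners that preserve the convergence of the Fletcher–Reeves method with a Majorize-Minimize line search

Claude

*Autonomous unpublished manuscript*

**Abstract** The Majorize-Minimize (MM) line search of Chouzenoux, Moussaoui and Idier makes the Fletcher–Reeves (FR), Dai–Yuan (DY) and PRP+ conjugate gradient methods converge on barrier criteria. Their theorem leaves out preconditioning. We determine how far it extends to a preconditioner $D(x)$ that is a prescribed smooth function of the iterate, in dimension $n\ge2$ and without restarts. The FR theorem survives if and only if $D^{-1}$ is, up to a positive scalar function, a Killing tensor of flat space. This class contains nonconstant fields such as $I+xx^T$, but its diagonal members are constant up to scale. For every other $D$ and every number of MM subiterations, FR fails on some smooth strongly convex criterion with a suitably chosen valid majorant. The same class is exact for DY on strictly convex criteria if any first descent direction is allowed, whereas PRP+ needs no restriction on $D$. For each diagonal $D$ outside the class, FR and DY can also fail from the usual first direction with exact line search.

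**Keywords** Conjugate gradient · variable preconditioning · majorize-minimize line search · barrier function · Killing tensor

## 1 Introduction

We are concerned with the minimization of

$$F(x)=P(x)+\mu B(x),\qquad B(x)=\sum_{i=1}^m\psi_i(C_i(x)),\qquad \mu>0, \tag{1}$$

over a nonempty polyhedron $\mathcal C=\{x\in\mathbb R^n: C_i(x)>0\ \forall i\}$, with $n\ge2$. The $C_i$ are nonconstant affine functions. Each $\psi_i(s)$ is a positive multiple of $-\log s$, $s\log s$, or $-s^r$ with $0<r<1$.

Write $g_k=\nabla F(x_k)$, $D_k=D(x_k)$ and $q_k=g_k^TD_kg_k$. The conjugate gradient iteration with preconditioner $D$ is

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-D_kg_k+\beta_kd_{k-1}, \tag{2}$$

where $\beta_k$ is one of

$$\beta_k^{\rm FR}=\frac{q_k}{q_{k-1}},\qquad \beta_k^{\rm DY}=\frac{q_k}{d_{k-1}^T(g_k-g_{k-1})},\qquad \beta_k^{\rm PRP+}=\max\Big\{0,\frac{g_k^TD_k(g_k-g_{k-1})}{q_{k-1}}\Big\}. \tag{3}$$

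We call $d_0=-D_0g_0$ the *usual start*.

For $D=I$, Chouzenoux, Moussaoui and Idier proved that all three methods converge when $\alpha_k$ results from any fixed number $J$ of MM subiterations, assuming convexity for DY ([1, Th. 3]). They point out that preconditioning is not covered, although a diagonal preconditioner is very effective in their tomography experiment ([1, §7.1.2]). A constant $D$ is only a change of variables. The classical choice in emission tomography, however, is the EM preconditioner, whose diagonal is proportional to the current image ([5]).

We find exactly which smooth fields $D$ preserve the FR theorem. The condition is that, after multiplication by a scalar function, the metric $D^{-1}$ keeps the length of a vector constant as the vector slides along its own line. When this fails, some convex closed curve amplifies the search direction at every turn, and the iterates can circle near it forever. No bound on the condition number of $D$, however close to one, rules this out.

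Section 2 recalls the line search. In §3 we discuss earlier work and normalize the recurrence. The circulation of a preconditioner is introduced in §4, and §5 uses it to build nonconvergent trajectories. The characterization and its refinements are proved in §6, and §7 treats a two-pixel tomography problem.

## 2 Preliminaries

Smooth means $C^\infty$. A run *converges* if it stops at a stationary point or $\liminf\|g_k\|=0$. Otherwise it *fails*. We set

$$v_k=\frac{d_k}{\|d_k\|},\qquad p_k=-g_k^Tv_k,\qquad \ell_k=\|x_{k+1}-x_k\|,\qquad S_k=\sum_{j<k}\ell_j,\qquad \sigma_k=\frac{g_{k+1}^Td_k}{g_k^Td_k}.$$

**Assumption 1** $P$ is continuously differentiable and $\mathcal L_0=\{x\in\mathcal C:F(x)\le F(x_0)\}$ is compact. The symmetric matrices $M(x)\succeq0$ are bounded on $\mathcal L_0$. There is $\nu>0$ such that, for all $x\in\mathcal L_0$ and $x'\in\mathcal C$,

$$M(x)+\mu\nabla^2B(x)\succeq\nu I,\qquad (\nabla P(x')-\nabla P(x))^T(x'-x)\le (x'-x)^TM(x)(x'-x). \tag{4}$$

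This is the setting of [1, Th. 3], with its condition (28) imposed in every direction. The Lipschitz continuity of $\nabla F$ near $\mathcal L_0$, also assumed there, holds in all our counterexamples.

**Assumption 2** $D$ is a smooth field of symmetric positive definite matrices on $\mathcal C$.

Assumption 2 is in force throughout. We write $G=D^{-1}$ and $\|v\|_x^2=v^TG(x)v$.

The line search of [1] is as follows. For a descent direction $d$ at $x$, let $\hat F(\alpha)=F(x+\alpha d)$ and let $\alpha_+$ be the supremum of the feasible steps. Let $b_1$ and $b_2$ collect the terms of $B(x+\alpha d)$ whose constraint increases and decreases, respectively. Starting from $\alpha^0=0$, the point $\alpha^{j+1}$ is the zero in $[\alpha^j,\alpha_+)$ of

$$h_j'(\alpha)=\hat F'(\alpha^j)+(\alpha-\alpha^j)\Big[d^TM(x+\alpha^jd)d+\mu b_1''(\alpha^j)+\mu b_2''(\alpha^j)\frac{\alpha_+-\alpha^j}{\alpha_+-\alpha}\Big]. \tag{5}$$

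The last term is absent if $\alpha_+=\infty$. The stepsize is $\alpha^J$. The next lemma is essentially contained in [1, §4–5].

**Lemma 1** *Under Assumption 1, let $x_k\in\mathcal L_0$ and $p_k>0$. Then $F$ is nonincreasing along $[x_k,x_{k+1}]$, and*

$$\sigma_k\ge0,\qquad \ell_k\ge c\,p_k,\qquad F(x_k)-F(x_{k+1})\ge\frac{\nu}{2J}\ell_k^2. \tag{6}$$

*If $F$ is convex, and strongly convex on $\mathcal L_0$, then $\sigma_k\le\bar\sigma^J$. The constants $c>0$ and $\bar\sigma\in(0,1)$ do not depend on $k$ or $J$. They depend on $M$ only through an upper bound at the points where the step evaluates it.*

*Proof* The new point does not depend on the length of $d$, so let $\|d\|=1$. Each $\psi_i''$ decreases and each $s^2\psi_i''(s)$ is nondecreasing. For $\alpha\ge\alpha^j$ this gives

$$b_1''(\alpha)\le b_1''(\alpha^j),\qquad b_2''(\alpha)\le b_2''(\alpha^j)\frac{(\alpha_+-\alpha^j)^2}{(\alpha_+-\alpha)^2}.$$

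Integrating and using (4), we get $\hat F'\le h_j'$ on $[\alpha^j,\alpha_+)$. By induction, $\hat F'\le0$ on $[0,\alpha^J]$.

Since $h_j''\ge\nu$, subiteration $j$ decreases $F$ by at least $\nu(\alpha^{j+1}-\alpha^j)^2/2$. The Cauchy–Schwarz inequality gives the last bound in (6).

At $\alpha^{j+1}$, the fraction in (5) is at most $1+\operatorname{diam}\mathcal L_0/\operatorname{dist}(\mathcal L_0,\partial\mathcal C)$. Hence $\alpha^{j+1}-\alpha^j\ge c|\hat F'(\alpha^j)|$. If $\lambda$ is a modulus of strong convexity, it follows that $|\hat F'(\alpha^{j+1})|\le(1-\lambda c)|\hat F'(\alpha^j)|$. □

In particular, $\sum\ell_k^2$ and $\sum p_k^2$ are finite along any sequence of descent directions.

## 3 Conjugate gradient methods with a variable preconditioner

### 3.1 Problem statement

For linear systems, Knyazev and Lashuk showed that adversarial variable preconditioning can slow flexible conjugate gradient methods to the rate of steepest descent ([6]). Convergence is not lost there.

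The closest nonlinear results come from Riemannian optimization, since (2) is a conjugate gradient method for the metric $G$ with straight search lines. Ring and Wirth proved convergence of FR under strong Wolfe steps, provided that transporting $d_k$ to $x_{k+1}$ never increases its norm ([10]). Sato and Iwai removed this hypothesis by rescaling the transported direction, and illustrated numerically the difficulties of the unmodified method ([11]). We keep the algorithm unchanged and ask for a condition that is both sufficient and necessary. The answer is the Ring–Wirth condition, imposed on all segments after a scalar change of metric. To our knowledge its necessity is new.

Counterexamples with rotating iterates go back to Powell ([9]). Recent ones concern the DFP method on strongly convex functions ([7]) and FR in vector optimization ([8]). They do not address the choice of a preconditioner.

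### 3.2 Normalized recurrence

We use the normalizations from the classical analyses of FR and DY ([13], [2]). Let

$$w(x)=\frac{D(x)\nabla F(x)}{\nabla F(x)^TD(x)\nabla F(x)}.$$

For FR, put $u_k=d_k/q_k$ and $\theta_k=1$. For DY, put $u_k=d_k/(-g_k^Td_k)$ and $\theta_k=1-\sigma_k$. In both cases, define

$$t_k=-g_k^Tu_k,\qquad E_k=\|u_k\|_{x_k}^2,\qquad \Lambda_k=\log\frac{\|v_k\|^2_{x_{k+1}}}{\|v_k\|^2_{x_k}}.$$

**Property 1** *Let $d_0$ be a descent direction and let $\sigma_k\ge0$ for all $k$, with $\sigma_k<1$ for DY. Then every $d_k$ is a descent direction, $p_k=t_k/\|u_k\|$, and*

$$u_{k+1}=u_k-\theta_kw(x_{k+1}),\qquad t_{k+1}=\sigma_kt_k+\theta_k\ge1, \tag{7}$$

$$E_{k+1}=e^{\Lambda_k}E_k+\frac{\theta_k(2t_{k+1}-\theta_k)}{q_{k+1}}\ \ge\ e^{\Lambda_k}E_k. \tag{8}$$

*Proof* For FR, divide the formula for $d_{k+1}$ by $q_{k+1}$. For DY, (3) gives $d_{k+1}=(q_{k+1}/\theta_k)(u_k-\theta_kw(x_{k+1}))$, and the last factor has scalar product $\sigma_k+\theta_k=1$ with $-g_{k+1}$. This proves (7). For (8), expand $\|u_{k+1}\|^2_{x_{k+1}}$ using $G(x_{k+1})w(x_{k+1})=g_{k+1}/q_{k+1}$. □

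The usual start corresponds to $u_0=-w(x_0)$ and $t_0=1$. From this start, FR and DY coincide under exact line search. Recurrence (7) is affine invariant, and multiplying $F$ by a positive constant only rescales $u_k$.

**Property 2** *Let Assumption 1 hold, with $F$ strictly convex for DY. If a run of FR or DY with the MM line search fails, then $\sum_{j<k}\Lambda_j\to+\infty$.*

*Proof* Lemma 1 makes Property 1 applicable. Write (8) as $(1-\varepsilon_{k+1})E_{k+1}=e^{\Lambda_k}E_k$, with $0\le\varepsilon_{k+1}<1$. Since $q_k$ is bounded away from zero and $t_k\ge1$ for $k\ge1$,

$$\varepsilon_k\le\frac{2t_k^2}{q_kE_k}=O(p_k^2).$$

Thus $\prod(1-\varepsilon_k)>0$, and $\log E_k=\sum_{j<k}\Lambda_j+O(1)$. Finally, $\|u_k\|\ge1/p_k\to\infty$. □

## 4 Circulation of a preconditioner

Define

$$\omega(x,v)=\frac{d}{ds}\Big|_{s=0}\log\|v\|^2_{x+sv}\quad(v\ne0),\qquad \omega(x,0)=0.$$

Then $\omega(x,sv)=s\,\omega(x,v)$ for all real $s$, but $\omega$ need not be linear in $v$. The integral of $\omega(x,\dot x)$ along an oriented curve does not depend on the parametrization, and changes sign with the orientation. Along $[x_k,x_{k+1}]$ it equals $\Lambda_k$. Along a closed curve, we call it the *circulation*.

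**Definition 1** $D$ is *of Killing type* if $\omega(x,v)=\nabla\phi(x)^Tv$ for some smooth function $\phi$ on $\mathcal C$.

Equivalently, $K=e^{-\phi}G$ is such that $v^TK(x+sv)v$ does not depend on $s$. Such a $K$ is called a Killing tensor. The forms $v^TK(x)v$ with this property are exactly the quadratic forms, with constant coefficients, in the quantities $v_i$ and $x_iv_j-x_jv_i$ ([12]). Our proofs do not use this description.

For example, $D(x)=I+xx^T$ is of Killing type, because

$$(1+\|x\|^2)\,\|v\|_x^2=\|v\|^2+\sum_{i<j}(x_iv_j-x_jv_i)^2.$$

**Definition 2** A *model function* on an affine plane is a smooth strongly convex function with bounded Hessian.

**Property 3** *If $D$ is not of Killing type, there is $z\in\mathcal C$ such that every open ball centered at $z$ contains a level curve $\{f=0\}$ of a model function with nonzero circulation.*

*Proof* We first argue as in Morera's theorem. Suppose that all triangles in a ball have zero circulation, and let $\phi(x)$ be the integral of $\omega$ along the segment from the center to $x$. Then $\phi(x')-\phi(x)$ is the integral along $[x,x']$, so $\phi$ has directional derivatives $\omega(x,v)$. Its partial derivatives are smooth. Hence $\phi$ is smooth and $\omega(x,v)=\nabla\phi(x)^Tv$ on the ball.

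If every point had such a ball, $\omega$ would be a closed one-form on the convex set $\mathcal C$, hence exact. So there is a point $z$ such that every ball around $z$ contains a triangle with nonzero circulation. Such a triangle is not degenerate.

In its plane, write the triangle as $\{\max_{i\le3}l_i\le0\}$ with affine $l_i$, and put the origin in its interior. Consider the model functions

$$f_\epsilon(x)=\epsilon\log\sum_{i=1}^3e^{l_i(x)/\epsilon}+\epsilon\|x\|^2.$$

As $\epsilon\to0$, the polar parametrizations of $\{f_\epsilon=0\}$ converge uniformly to that of the triangle. On these curves $\nabla f_\epsilon$ is bounded, and convexity keeps its radial component away from zero. The derivatives of the parametrizations are therefore bounded. They converge except in the three vertex directions, since $\nabla f_\epsilon\to\nabla l_i$ near each interior point of side $i$. By dominated convergence, the circulations converge to that of the triangle. □

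**Property 4** *Let $D$ be diagonal. If it is a scalar function times a constant matrix, it is of Killing type. Otherwise $\omega(z,\cdot)$ is nonlinear at some point $z$.*

*Proof* The first assertion is immediate. Suppose that $\omega(x,v)=a(x)^Tv$ everywhere. Then

$$\sum_{i,j}\partial_jG_{ii}\,v_i^2v_j=\sum_{i,j}a_jG_{ii}\,v_i^2v_j .$$

The monomials $v_i^2v_j$ are distinct, so $\nabla\log G_{ii}=a$ for every $i$. The ratios $G_{ii}/G_{jj}$ are thus constant. □

## 5 Properties of planar trajectories

In §5.1 and §5.2, the criterion is a convex function on a planar convex domain. It need not have the form (1).

### 5.1 Trapping near a level curve

**Property 5** *Let $F$ be smooth and convex, with $\min F<a<a'$ and $\{F\le a'\}$ compact. Let $T$ be a continuous unit tangent field to the level curves, and suppose that $\Gamma=\{F=a\}$ has positive circulation when oriented by $T$. Fix $\bar\sigma\in(0,1)$ and $\bar t\ge1/(1-\bar\sigma)$.*

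*For every small $\delta>0$ there is $R$ with the following property. If a run of FR or DY satisfies*

$$|F(x_k)-a|<\delta/2,\qquad 0<t_k\le\bar t,\qquad u_k^TT(x_k)>R \tag{9}$$

*at some index $k$, and $0\le\sigma_j\le\bar\sigma$ for all $j\ge k$, then $F(x_j)\ge a-\delta$ for all $j\ge k$. In particular, the run fails.*

*The same $\delta$ and $R$ are valid for all smooth convex functions close enough to $F$ in $C^1(\{F\le a'\})$.*

*Proof* Let $3\kappa>0$ be the mean of $\omega(x,T(x))$ over $\Gamma$ with respect to arc length. The function $\omega(x,T(x))-3\kappa$ has a primitive on $\Gamma$. Extend it to a smooth compactly supported function $\phi$. For small $\delta$ and small $\eta<1/2$, the annulus $\mathcal A=\{|F-a|\le\delta\}$ contains no critical point, and

$$\omega(x,v)\ge\nabla\phi(x)^Tv+2\kappa\qquad\text{if } x\in\mathcal A,\ \|v\|=1,\ \|v-T(x)\|\le\eta. \tag{10}$$

Renumber the run so that (9) holds at index $0$. By (7), $t_j\le\bar t$ for all $j$. By convexity, $-p_j\le\nabla F^Tv_j\le0$ along step $j$. With $\Delta=\operatorname{diam}\{F\le a'\}$, we also have

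$$\sum_j\ell_je^{-\kappa S_j}\le e^{\kappa\Delta}\int_0^\infty e^{-\kappa s}\,ds=e^{\kappa\Delta}/\kappa. \tag{11}$$

Let $\lambda_-$ and $\lambda_+$ be positive lower and upper bounds for the eigenvalues of $G$ on $\mathcal A$, and put $c_0=(\lambda_-/\lambda_+)^{1/2}e^{-\max|\phi|}$. We prove by induction that, for $R$ large,

$$x_j\in\mathcal A,\qquad u_j^TT(x_j)>0,\qquad \|u_j\|\ge c_0Re^{\kappa S_j}. \tag{12}$$

This holds for $j=0$. Assume it for $j\le k$. Then

$$F(x_0)-F(x_{k+1})\le\sum_{j\le k}p_j\ell_j\le\frac{\bar t\,e^{\kappa\Delta}}{c_0R\kappa}\le\frac\delta2,$$

so steps $0,\dots,k$ lie in $\mathcal A$.

Along step $j$, the component of $v_j$ normal to the level curves is at most $p_j/\min_{\mathcal A}\|\nabla F\|=O(1/R)$. So $v_j$ is within $\eta$ of $T$ or of $-T$. By (12) and continuity, it is within $\eta$ of $T$ along the whole step. Integrating (10) gives

$$\Lambda_j\ge\phi(x_{j+1})-\phi(x_j)+2\kappa\ell_j.$$

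With (8), this proves the norm bound in (12) at index $k+1$. Finally,

$$u_{k+1}^TT(x_{k+1})\ge\|u_k\|/2-\max_{\mathcal A}\|w\|>0,$$

which completes the induction.

For the last assertion, choose $\delta$ and $\eta$ so that the requirements on them also hold for $2\delta$ and $2\eta$. Then (10) and all the bounds above hold uniformly under small $C^1$ perturbations. □

### 5.2 Reaching the trap from the usual start

Condition (9) requires a long vector $u_k$. The next result shows that exact line search produces one on a suitable cone.

**Property 6** *Suppose that $\omega(z,\cdot)$ is nonlinear, and choose affine coordinates in which $z=0$ and $G(0)=I$. There is a convex function $f$, positively homogeneous of degree one, smooth and positive away from $0$, with positively curved level curves, for which the following holds.*

*For suitable $x_0$ arbitrarily close to $0$, the run with the usual start and exact line search satisfies $f(x_k)\downarrow a>0$ and $u_k^TT(x_k)\to\infty$, where $T$ is counterclockwise. Moreover, $\{f=a\}$ has positive circulation.*

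*Proof* **Choice of the cone.** The function $\vartheta\mapsto\omega(0,(-\sin\vartheta,\cos\vartheta))$ has mean zero. By nonlinearity, its integral against some $\cos j(\vartheta-\vartheta_0)$ with $j\ge2$ is positive. For small $\epsilon>0$, let $f$ be the gauge of the convex body with support function

$$1-\frac{\epsilon}{j^2-1}\cos j(\vartheta-\vartheta_0).$$

The arc length element of its boundary is $(1+\epsilon\cos j(\vartheta-\vartheta_0))\,d\vartheta$. Hence $\omega(0,T)$ has a positive mean $3\kappa$ on $\{f=1\}$.

Write $x^\perp=(-x_2,x_1)$ and $x\wedge v=(x^\perp)^Tv$. Fix $\epsilon$ so small that, for all small $x\neq0$,

$$\big\|w(x)-x/\|x\|\big\|\le\tfrac1{10},\qquad \big\|T(x)-x^\perp/\|x\|\big\|\le\tfrac1{10}. \tag{13}$$

Extend a primitive of $\omega(0,T)-3\kappa$ on $\{f=1\}$ to a function $\phi$ homogeneous of degree one. The half circle of unit vectors with $x\wedge v\ge0$ stays away from $-T(x)$, so on it $\|v-T(x)\|=O(|\nabla f(x)^Tv|)$. For these $v$ and small $x$, it follows that

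$$\omega(x,v)\ge\nabla\phi(x)^Tv+2\kappa-C|\nabla f(x)^Tv|.$$

Small level curves therefore have positive circulation. Moreover, if $x_j\wedge u_j>0$ for all $j<k$, integration along the steps gives

$$\sum_{j=i}^{k-1}\Lambda_j\ge2\kappa(S_k-S_i)-C'\|x_0\|\qquad(0\le i\le k). \tag{14}$$

**The orientation persists.** Since $f$ is not radial, $x\wedge\nabla f(x)$ is negative on some ray. Take $x_0$ on that ray and so close to $0$ that $x_0\wedge u_0>0$.

Suppose that $x_j\wedge u_j>0$ for $j\le k$. For small $x_0$, (8), (13) and (14) give $\|u_k\|\ge1/2$. The search line misses the origin, and exact search gives $u_k=\|u_k\|T(x_{k+1})$. Thus

$$x_{k+1}\wedge u_{k+1}\ge\big(\tfrac9{20}-\tfrac1{10}\big)\|x_{k+1}\|>0.$$

So (14) holds for every $k$. Here $t_k=\theta_k=1$, and $q_k$ is bounded above and away from zero. Iterating (8) and using (14) gives $E_k\ge ck$. Consequently $p_k=1/\|u_k\|=O(k^{-1/2})$ and $u_k^TT(x_k)\to\infty$.

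**The level stays positive.** Put $f_k=f(x_k)$. The second derivative of $f$ along its level curves is comparable to $1/f$. Homogeneity and Taylor's formula at $x_{k+1}$ give, for large $k$,

$$\ell_k\asymp f_kp_k,\qquad f_k-f_{k+1}=\tfrac12p_k\ell_k\,(1+O(p_k)). \tag{15}$$

The numbers $e_k=p_k^3+f_kp_k^2$ are therefore summable. Define

$$Z_k=\|u_k\|^2f_k,\qquad Y_k=u_k^Tx_k/Z_k=O(p_k).$$

Since $u_k^Tg_{k+1}=0$ and $D_{k+1}=I+O(f_k)$, we have $u_k^Tw(x_{k+1})=O(f_k\|u_k\|)$. With (7) and (15), this gives $Z_{k+1}/Z_k=1+O(p_k^2+f_kp_k)$. Euler's identity $\nabla f(x)^Tx=f(x)$ gives

$$u_{k+1}^Tx_{k+1}=u_k^Tx_k+\ell_k\|u_k\|-\frac{f_{k+1}}{q_{k+1}}\,(1+O(f_k)).$$

Dividing by $Z_{k+1}$ and using $E_{k+1}=\|u_{k+1}\|^2(1+O(f_k))$, we obtain

$$Y_{k+1}-Y_k=\frac{p_k\ell_k}{f_k}-\frac1{q_{k+1}E_{k+1}}+O(e_k).$$

On the other hand, (8) and (15) give

$$\log\frac{E_{k+1}f_{k+1}^2}{E_kf_k^2}\ge\Lambda_k+\frac1{q_{k+1}E_{k+1}}-\frac{p_k\ell_k}{f_k}-O(e_k)\ge\Lambda_k-(Y_{k+1}-Y_k)-O(e_k).$$

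Summing and applying (14) yields $f_k/p_k\ge c\,e^{\kappa S_k}$. By convexity,

$$1-\frac{f_{k+1}}{f_k}\le\frac{p_k\ell_k}{f_k}\le c^{-1}\ell_ke^{-\kappa S_k}.$$

The right side is summable as in (11). Every $f_k$ is positive, so $\lim f_k>0$. □

### 5.3 Passage to barrier criteria in dimension $n$

On an affine plane $\Pi$, we use the restricted metric $G_\Pi$ and the preconditioner $G_\Pi^{-1}$. Its function $\omega$ is the restriction of the original one.

**Lemma 2** *Let $f$ be a model function on $\Pi$, and let $x_0\in\Pi$ satisfy $\{f\le f(x_0)\}\subset\mathcal C$. There is a smooth strongly convex $P$ on $\mathbb R^n$, with $\nabla^2P\preceq LI$ for some $L$, such that:*

1. *Assumption 1 holds for every bounded $M\succeq LI$;*
2. *$F|_\Pi$ is a positive multiple of $f$ near $\mathcal L_0\cap\Pi=\{f\le f(x_0)\}$;*
3. *on that set, $w$ is parallel to $\Pi$ and equals the planar field $w$ of $F|_\Pi$.*

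A run that starts in this set, in a direction parallel to $\Pi$, is thus a planar run. This includes the usual start.

*Proof* Use coordinates $(y,y')$ with $\Pi=\{y'=0\}$. Choose $b>f(x_0)$ and $r>0$ such that $U=\{f\le b\}\times\{\|y'\|\le r\}\subset\mathcal C$. Let $\eta(y)$ be smooth, compactly supported, and equal to $G_{y'y}G_{yy}^{-1}\nabla f$ on $\{f\le b\}$. Set

$$\Phi(y,y')=f(y)+\epsilon\,\eta(y)^T\sin(y'/\epsilon)+K\|y'\|^2,$$

with the sine taken componentwise. For $n=2$, simply take $\Phi=f$.

For small $\epsilon$, the $yy$ block of $\nabla^2\Phi$ is uniformly positive definite. The other second derivatives of the middle term are bounded. For $\epsilon$ small and then $K$ large, $\Phi$ is therefore strongly convex, has bounded Hessian, and exceeds $\Phi(x_0)$ on $\partial U$. On $U\cap\Pi$ we have $\nabla\Phi=(\nabla f,\eta)$, which means $D\nabla\Phi=(G_{yy}^{-1}\nabla f,0)$.

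Let $\tilde B$ be smooth, compactly supported, and equal to $\mu B$ on $U$. For large $A$, the function $P=A\Phi-\tilde B$ is strongly convex. Then $F$ is convex and equals $A\Phi$ on $U$. So $\mathcal L_0$ lies in the interior of $U$, and all three assertions follow. □

## 6 Convergence results

### 6.1 Sufficient condition

**Theorem 1** *Let Assumption 1 hold, let $J\ge1$, and let $d_0$ be any descent direction. With the MM line search:*

1. *PRP+ converges for every $D$;*
2. *FR converges if $D$ is of Killing type;*
3. *DY converges if $D$ is of Killing type and $F$ is strictly convex.*

*Proof* If $D$ is of Killing type, then $\sum_{j<k}\Lambda_j=\phi(x_k)-\phi(x_0)$ is bounded. Property 2 gives assertions 2 and 3.

For PRP+, we use the fact that short steps make $\beta_k$ small ([3]). Since $\beta_k\ge0$ and $g_k^Td_{k-1}\le0$, we have $-g_k^Td_k\ge q_k$ for $k\ge1$. Suppose that the run fails. As $\ell_k\to0$, we get $g_k-g_{k-1}\to0$ and $\beta_k\to0$. Then $d_k$ is bounded, so $p_k\ge q_k/\|d_k\|$ stays away from zero. This contradicts Lemma 1. □

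### 6.2 Necessary condition

**Theorem 2** *Suppose that $D$ is not of Killing type. For every barrier $B$ and every $\mu>0$, there is a smooth strongly convex $P$ with bounded Hessian such that, for every $J\ge1$:*

1. *FR fails from the usual start, for some $x_0$ and some smooth scalar field $M(x)=m(x)I$;*
2. *FR and DY fail with a constant $M$, for some initial point and descent direction.*

*Assumption 1 holds in both cases.*

*Proof* **The criterion.** Take $z$ from Property 3. Choose $\rho$ such that the closed ball of center $z$ and radius $4\rho$ lies in $\mathcal C$, and let $\chi$ bound the condition number of $G$ there. Choose a plane $\Pi$ and a model function $f_1$ such that $\Gamma=\{f_1=0\}$ has nonzero circulation and lies in the open ball of center $z$ and radius $\rho/(4\chi)$. Orient $\Gamma$ so that its circulation is positive. Pick $\bar x\in\Gamma$ and set

$$\bar v=T(\bar x),\qquad x_0=\bar x-\rho\bar v .$$

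The closed disc of center $\bar x$ and radius $\rho/(2\chi)$ contains $\Gamma$ in its interior. On this disc, $\bar v^TG(x_0)(x-x_0)>0$. For large $\xi$, the vector $b=-\xi G_\Pi(x_0)\bar v-\nabla f_1(x_0)$ therefore satisfies $b^T(x-x_0)\le-1$ on the disc.

Let $\zeta$ be a smooth convex function that vanishes exactly on $(-\infty,0]$, with $\zeta''$ bounded and $\zeta'(1)=1$. Put

$$f(x)=f_1(x)+\zeta\big(1+b^T(x-x_0)\big)+A\,\zeta\big(\|x-\bar x\|-\rho\big).$$

This is a model function, equal to $f_1$ on the disc, with $\nabla f(x_0)=-\xi G_\Pi(x_0)\bar v$. For large $A$, the set $\{f\le f(x_0)\}$ lies within $2\rho$ of $\bar x$. Apply Lemma 2 and work in $\Pi$. We now have $F=0$ on $\Gamma$, $F(x_0)>0$, and $w(x_0)=-\tau\bar v$ for some $\tau>0$.

Let $\bar\sigma$ be the constant of Lemma 1 for $M=LI$, and let $\bar t=1+1/(1-\bar\sigma)$. Take $\delta$ and $R$ from Property 5 with $a=0$.

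**Assertion 2.** Use $M=LI$ and start at $\bar x$ in the direction $-D(\bar x)\nabla F(\bar x)+s\bar v$. Then $t_0=1$ for both methods, and (9) holds for large $s$.

**Assertion 1.** We lengthen $u_k$ by a series of very short steps. Fix an integer $N$, and run $N$ iterations of FR from the usual start at $x_0$ with $M=\hat LI$. As $\hat L\to\infty$, all these iterates and subiterates tend to $x_0$, by (5). By (7), we can thus choose $\hat L\ge L$ such that

$$\|x_N-x_0\|\le1/N,\qquad \|u_N-(N+1)\tau\bar v\|\le1,$$

and such that every subiteration starts with a negative slope.

The finitely many points at which $M$ has been evaluated then have criterion values above $F(x_N)$. Let $m(x)\in[L,\hat L]$ be a smooth function of $F(x)$ that equals $\hat L$ at those points and $L$ wherever $F\le F(x_N)$. With $M=mI$, the first $N$ iterations are unchanged, and $0\le\sigma_k\le\bar\sigma$ for $k\ge N$.

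Let $K=\lceil\log(N+1)/|\log\bar\sigma|\rceil$ and $N\le k\le N+K$. As long as $F\ge-\delta$, the field $w$ is bounded independently of $N$, so

$$u_k=(N+1)\tau\bar v+O(K),\qquad v_k=\bar v+O(K/N).$$

The steps have bounded length. Hence $x_{k+1}$ is within $O(K^2/N)$ of the line $\bar x+\mathbb R\bar v$, and convexity gives

$$F(x_{k+1})\ge\nabla F(\bar x)^T(x_{k+1}-\bar x)\ge-O(K^2/N).$$

For large $N$, these estimates therefore hold on the whole range of $k$.

Since $t_N\le N+1$, (7) gives $t_{N+K}\le\bar t$. Thus $p_{N+K}\to0$ as $N\to\infty$. Every cluster point of $x_{N+K}$ lies on the line and satisfies $\nabla F^T\bar v=0$, so it equals $\bar x$ by strict convexity. For large $N$, (9) holds at index $N+K$, and the run fails. □

**Corollary 1** *Fix $B$, $\mu>0$ and $J\ge1$. The following are equivalent:*

1. *$D$ is of Killing type.*
2. *FR converges from the usual start whenever Assumption 1 holds.*
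3. *DY converges from every initial descent direction whenever Assumption 1 holds and $F$ is strictly convex.*

*Proof* Combine Theorems 1 and 2. □

### 6.3 Diagonal preconditioners

Theorem 2 uses either a majorant that is loose at the first iterates, or a special first direction. For diagonal preconditioners, neither is needed when the line search is accurate enough.

**Theorem 3** *Suppose that $\omega(z,\cdot)$ is nonlinear for some $z$. This holds for every diagonal $D$ that is not a scalar function times a constant matrix. For every $B$ and $\mu>0$, there are a smooth strongly convex $P$, a constant $M$ and a point $x_0$ satisfying Assumption 1 such that FR and DY fail from the usual start. They fail both with exact line search and with the MM line search for all sufficiently large $J$.*

*Proof* The diagonal case is covered by Property 4. A homogeneous function that is linear on every two-dimensional subspace is linear. So $\omega(z,\cdot)$ is nonlinear on some plane through $z$. In that plane, take $f$, $x_0$ and $a$ from Property 6.

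Let $\zeta$ be smooth, convex and nondecreasing, constant near $0$, and equal to the identity on $[a/2,\infty)$. Put

$$\tilde f_\tau=\zeta\circ f+\tau\|\cdot\|^2 .$$

Apply Property 5 to $\tilde f_0$ with $\bar\sigma=1/2$ and $\bar t=2$. The run of Property 6 is also a run for $\tilde f_0$, and it satisfies (9) strictly at some index $k_0$.

Each of its line minimizations has a unique solution. Hence $(x_{k_0},u_{k_0})$ is continuous in $\tau$ at $0$. Fix $\tau>0$ so small that (9) still holds strictly, that $\delta$ and $R$ remain valid, and that the level set of $x_0$ stays in $\mathcal C$. Now $\tilde f_\tau$ is a model function. Lemma 2 gives a criterion (1) on which the run with exact line search fails.

Take $M=LI$. By Lemma 1, $\sigma_k\to0$ uniformly in $k$ as $J\to\infty$. Thus $\theta_k\to1$ and, by strong convexity, the error in each line minimization tends to zero. For both methods, $(x_{k_0},u_{k_0})$ tends to its value under exact search. For large $J$, (9) holds and all $\sigma_k$ lie in $[0,1/2]$, so Property 5 applies. □

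In particular, there are arbitrarily small smooth diagonal perturbations of $I$, supported in arbitrarily small balls, for which the FR and DY parts of [1, Th. 3] both become false.

### 6.4 A fixed criterion in the plane

**Theorem 4** *Let $n=2$. Let $F$ be smooth with positive definite Hessian, and let Assumption 1 hold for every $x_0\in\mathcal C$. Consider FR or DY with any $J\ge1$.*

1. *If every level curve has zero circulation, the method converges from every initial point and descent direction.*
2. *If a level curve $\Gamma$ has nonzero circulation, then for each neighborhood of $\Gamma$ there is a nonempty open set of pairs $(x_0,d_0)$ whose runs fail and stay in that neighborhood. The cluster points of each such run fill a level curve.*

*Proof* For assertion 1, suppose that a run fails. It then stays in a compact annulus bounded by level curves. Integrate $\omega$ along each level curve, starting from a fixed ray issued from the minimizer. Since the circulations vanish, this defines a smooth function $\phi$ on the annulus.

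The difference $\omega(x,v)-\nabla\phi(x)^Tv$ vanishes at $v=\pm T(x)$. For unit $v$ it is therefore $O(|\nabla F(x)^Tv|)$, and

$$|\Lambda_k-\phi(x_{k+1})+\phi(x_k)|\le C\,(F(x_k)-F(x_{k+1})).$$

The sums $\sum_{j<k}\Lambda_j$ are bounded, which contradicts Property 2.

For assertion 2, apply Lemma 1 and Property 5. The strict form of (9) at index $0$ defines an open set. It contains the pairs with $x_0\in\Gamma$ and $d_0=-D_0g_0+sT(x_0)$ for large $s$.

Along these runs, (7) gives $\|u_k\|=O(k)$. Hence $\ell_k\ge c/\|u_k\|$ is not summable, while $\ell_k\to0$. By (12), $v_k-T(x_k)\to0$. The polar angle about the minimizer is thus eventually monotone, with increments comparable to $\ell_k$. Every point of the limiting level curve is a cluster point. □

## 7 Application to emission tomography

### 7.1 Objective function

Consider the penalized Poisson criterion of [1, §7.1] with two pixels. In the notation used there, take $H=I$, $r=0$, $y=(1,1)$, $a=(2,2)$ and $b=(2,2/7)$. Then

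$$F(x)=2\,(x_1+4x_2-\log x_1-\log x_2). \tag{16}$$

### 7.2 Optimization strategy

Since $P$ is linear, we take $M=0$, as in [1]. Assumption 1 holds at every positive initial point. The EM preconditioner $\operatorname{diag}(x_j/\sum_iH_{ij})$ is $D(x)=\operatorname{diag}(x_1,x_2)$.

### 7.3 Results and discussion

**Property 7** *All level curves of (16) have nonzero circulation, except possibly at isolated levels.*

*Proof* Put $s_1=\log x_1$ and $s_2=\log4x_2$. On a level curve, $\dot x$ is parallel to $(-\partial_2F,\partial_1F)$. Hence

$$\omega(x,\dot x)=-\frac{\sum_i\dot s_i\,\dot x_i^2/x_i}{\sum_i\dot x_i^2/x_i}=W(\dot s_2-\dot s_1)-\dot s_2,\qquad W=\frac{4(\cosh s_2-1)}{(\cosh s_1-1)+4(\cosh s_2-1)}.$$

The circulation is thus $\oint W\,d(s_2-s_1)$.

The level curves are given by $\sum_i(e^{s_i}-1-s_i)=h^2/2$ with $h>0$. Write $s=\varrho(\cos\vartheta,\sin\vartheta)$. Then $\varrho$ is analytic in $(h,\vartheta)$, including at $h=0$, and

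$$\varrho=h-\frac{h^2}6(\cos^3\vartheta+\sin^3\vartheta)+O(h^3).$$

It follows that

$$s_2-s_1=h(\sin\vartheta-\cos\vartheta)+\frac{h^2}6\Big(\cos2\vartheta-\frac14\sin4\vartheta\Big)+O(h^3),$$

$$W=\frac{4\sin^2\vartheta}{\cos^2\vartheta+4\sin^2\vartheta}+O(h^2)=\frac23-\frac43\sum_{j\ge1}3^{-j}\cos2j\vartheta+O(h^2).$$

Up to order $h^2$, only the fourth harmonic contributes. The counterclockwise circulation is

$$\frac{2\pi}{81}h^2+O(h^3).$$

It is analytic in $h>0$ and not identically zero, so its zeros are isolated. □

By Theorem 4, for every $J$, preconditioned FR and DY circle forever on this separable problem from open sets of initial points and directions. The initial directions constructed here are not the usual ones. PRP+, the method used in the tomography experiment of [1], converges from all these starts by Theorem 1.

## 8 Conclusion

Among smooth preconditioners that depend on the iterate, the FR convergence theorem of [1] extends exactly to those of Killing type. Among diagonal ones, its FR and DY parts extend only to constant matrices times a scalar function. For an iterate-dependent diagonal scaling, the classical FR formula ([4]) should therefore be safeguarded or replaced, for instance by PRP+.

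Two questions remain open. The first is whether Corollary 1 holds for DY with the usual start: Theorem 3 covers neither small $J$ nor the fields for which $\omega$ is a one-form that is not closed. The second is whether a Poisson criterion with $M=0$ and the EM preconditioner can make FR or DY fail from the usual start.

## References

1. Chouzenoux, E., Moussaoui, S., Idier, J.: A Majorize-Minimize line search algorithm for barrier functions. Preprint hal-00362304v5 (2009)
2. Dai, Y.H., Yuan, Y.: A nonlinear conjugate gradient method with a strong global convergence property. SIAM J. Optim. 10, 177–182 (1999)
3. Gilbert, J.C., Nocedal, J.: Global convergence properties of conjugate gradient methods for optimization. SIAM J. Optim. 2, 21–42 (1992)
4. Fletcher, R., Reeves, C.M.: Function minimization by conjugate gradients. Comput. J. 7, 149–154 (1964)
5. Kaufman, L.: Implementing and accelerating the EM algorithm for positron emission tomography. IEEE Trans. Med. Imaging 6, 37–51 (1987)
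6. Knyazev, A.V., Lashuk, I.: Steepest descent and conjugate gradient methods with variable preconditioning. arXiv:math/0605767 (2006)
7. Liu, B., Wang, Z., Wen, Z., et al.: On the nonconvergence of the DFP method. arXiv:2608.21708 (2026)
8. Lucambio Pérez, L.R., Prudente, L.F.: On the Fletcher-Reeves and Dai-Yuan conjugate gradient methods for vector optimization. arXiv:2611.37617 (2026)
9. Powell, M.J.D.: Nonconvex minimization calculations and the conjugate gradient method. Lecture Notes in Math. 1066, 122–141 (1984)
10. Ring, W., Wirth, B.: Optimization methods on Riemannian manifolds and their application to shape space. SIAM J. Optim. 22, 596–627 (2012)
11. Sato, H., Iwai, T.: A new, globally convergent Riemannian conjugate gradient method. Optimization 64, 1011–1031 (2015)
12. Thompson, G.: Killing tensors in spaces of constant curvature. J. Math. Phys. 27, 2693–2699 (1986)
13. Zoutendijk, G.: Nonlinear programming, computational methods. In: Abadie, J. (ed.) Integer and Nonlinear Programming, 37–86. North-Holland (1970)
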